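# A ROUNDING ERROR THEORY FOR THE DEFLATED CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the precision needed by deflated conjugate gradients for a symmetric positive definite matrix $A$, with residuals reorthogonalized against the deflation space. Let $u$ be the normwise accuracy of the basic operations, $\varepsilon$ the tolerance, $\kappa$ the deflated condition number, and $K$ the ratio of $\|A\|$ to the smallest nonzero eigenvalue of the deflated matrix. Suppose that the setup and the final correction are computed accurately. If $\tau=uK\log(6\kappa/\varepsilon)$ is below an absolute constant, a factored form of the algorithm obeys the Chebyshev bound for the condition number $(1+O(\sqrt\tau))\kappa$, down to a relative energy error $O(\tau)$. The condition number of $A$ does not enter, and in the normwise error model the result is optimal up to the logarithm. A preconditioned version holds with an additional factor, the condition number of the preconditioner. The usual form of the algorithm attains the same rate under a stronger condition on $u$. Finally, an unpreconditioned version that works in one precision throughout has backward error $O(u\sqrt K\log^2(1/u))$ whenever $uK\log^2(1/u)$ is small.

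**Key words.** conjugate gradient, deflation, rounding errors, mixed precision, backward stability

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Deflation accelerates the conjugate gradient (CG) algorithm by solving exactly on a small subspace and iterating on a complement [3, 15]. Saad, Yeung, Erhel, and Guyomarc'h [19] gave a form of the method that is now widely used, and bounded its error in terms of the deflated condition number. Their last experiment, however, was unstable, because the residuals lost their orthogonality to the deflation space. They proposed a reorthogonalization step, found that it helped, and cautioned that the method should not be expected to be as robust as CG. Later work has compared variants of the method and analyzed perturbed subspaces and inexact coarse solves [11, 22]. We know of no proof that the computed iterates converge at the deflated rate.

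The question is delicate even without deflation. Local arguments give the rate of steepest descent [1] and justify the usual error estimates [21]. The Chebyshev rate is normally obtained from the theory of the Lanczos algorithm due to Paige and Greenbaum [4, 6, 14, 16]; see [12, 20] for recent developments. This route costs a power of the step number $j$. For example, Paige's enclosure of the Ritz values has a margin of order $j^{5/2}u\|A\|$, which for $j\approx\sqrt\kappa$ requires $u\kappa^{9/4}\ll1$.

In this paper we show that, with reorthogonalization, deflation removes the small eigenvalues from the precision requirement as well as from the iteration count. The main result, Theorem 4.3, concerns a factored form of the algorithm whose setup and final correction are accurate. Without preconditioning, it gives the Chebyshev rate when $u\|A\|$ is small compared with the smallest nonzero eigenvalue of the deflated matrix, apart from one logarithm. When the deflation space is empty, it says that standard CG attains the Chebyshev rate as soon as $u\kappa\log(6\kappa/\varepsilon)$ is small. This special case also appears to be new. Theorem 4.4 proves that the remedy of [19] works for the algorithm as given there, under a stronger condition that involves the coarse matrix.

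The proofs use a family of quantities that the CG recurrences conserve from any starting state, whether or not orthogonality holds. Conserved quantities of this type are known for the discrete Neumann system [13, 18]. Rounding errors make them drift, and we bound the drift by the progress of the iteration.

The last part of the paper treats matrices that may be singular to working precision, with no higher precision available, and gives a lower bound. Throughout, $c$ and $C$ denote small and large positive absolute constants. The constants in $O(\cdot)$ are absolute too.

## 2. The Deflated-CG algorithm and its instability.

Let $A\in\mathbf R^{n\times n}$ and the preconditioner $M$ be symmetric positive definite (SPD), and let $Ax_*=b$. Let $W$ have $k$ orthonormal columns, $0\le k<n$, and define

$$P=I-WW^T,\qquad E=W^TAW,\qquad H=I-WE^{-1}W^TA,\qquad B=AH.$$

The matrix $B$ is symmetric, its null space is $\operatorname{range}(W)$, and

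$$v^TBv=\|Hv\|_A^2=\min_\mu\|v+W\mu\|_A^2. \tag{2.1}$$

Let $\lambda$ and $\Lambda$ be the smallest and largest nonzero eigenvalues of $M^{-1}B$. For $0<\varepsilon<1$ and $0\le\theta\le1/2$, set

$$\kappa=\frac\Lambda\lambda,\qquad K=\operatorname{cond}(M)\frac{\lambda_{\max}(M^{-1}A)}{\lambda},\qquad L=\log\frac{6\kappa}{\varepsilon},\qquad q_\theta=\frac{\sqrt\kappa-1+\theta}{\sqrt\kappa+1-\theta}.$$

Thus $q_\theta$ is the Chebyshev factor for the condition number $\kappa/(1-\theta)^2$. If $M=I$ and $W$ spans the first $k$ eigenvectors of $A$, then $K=\kappa=\lambda_n/\lambda_{k+1}$.

The following is Algorithm 3.6 of [19], written for the correction $d_j=x_j-x_0$.

**ALGORITHM 2.1.** Deflated-CG.

1. Choose $x_0$ with $r_0=b-Ax_0\perp W$. Set $d_0=p_{-1}=0$ and $\beta_0=0$.
2. For $j=0,1,\ldots$, Do:
3. $\quad z_j=M^{-1}r_j$; $\hat\rho_j=r_j^Tz_j$. If $\hat\rho_j\le\varepsilon^2\hat\rho_0$, Exit. If $j>0$, set $\beta_j=\hat\rho_j/\hat\rho_{j-1}$.
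4. $\quad$Solve $E\mu_j=(AW)^Tz_j$; $p_j=z_j-W\mu_j+\beta_jp_{j-1}$
5. $\quad s_j=Ap_j$
6. $\quad\hat\pi_j=p_j^Ts_j$; $\alpha_j=\hat\rho_j/\hat\pi_j$; $d_{j+1}=d_j+\alpha_jp_j$
7. $\quad r_{j+1}=r_j-\alpha_js_j$
8. EndDo

In exact arithmetic, $\|x_*-x_j\|_A\le2q_0^j\|x_*-x_0\|_A$ [19, Theorem 4.3]. If $W^Tr_0\ne0$, however, the algorithm becomes CG for an inconsistent singular system, whose divergence is a known phenomenon [10]. The classical relation between Galerkin and minimal residuals [2] describes it exactly.

**PROPOSITION 2.2.** *Run Algorithm 2.1 in exact arithmetic with $M=I$ and no stopping test, but with $\delta=\|W^Tr_0\|>0$ and $Pr_0\ne0$. Let $m_j$ be the minimum of $\|\phi(B)Pr_0\|$ over polynomials of degree at most $j$ with $\phi(0)=1$. Let $N$ be the first index with $m_N=0$. Then*

$$\|r_j\|^2=\frac{(m_j^2+\delta^2)(m_{j-1}^2+\delta^2)}{m_{j-1}^2-m_j^2},\qquad1\le j\le N,$$

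*and $\hat\pi_N=0$. In particular, $\|r_j\|\ge\delta^2/m_{j-1}$.*

*Proof.* We have $p_j=H\bar p_j$, where $\bar p_j=r_j+\beta_j\bar p_{j-1}$. Hence $r_j$ and $\bar p_j$ are the CG vectors for $B$ and $r_0$. Since $B$ is positive definite on the Krylov space $\mathcal K_N(B,r_0)$, the first $N$ steps are defined and their residuals are orthogonal. The squared distance from the origin to the affine hull of $r_0,\ldots,r_j$ is therefore $(\sum_{i\le j}\|r_i\|^{-2})^{-1}$. It also equals $m_j^2+\delta^2$, which gives the formula.

Finally, $P\bar p_N$ belongs to $P\mathcal K_N(B,r_0)$ and is $B$-orthogonal to this space, so it vanishes. ∎

Thus, below the level $\delta$, the residual grows as fast as it was meant to decay. The remedy proposed in [19, (7.1)] is to apply $P$ after line 7. We use it with the Kahan–Parlett safeguard [17]. To compute $\operatorname{orth}(r)$, replace $r$ by $r-W(W^Tr)$. If this reduces the norm by more than half, do it again. If that also reduces the norm by more than half, return zero.

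## 3. Perturbed CG recurrences.

In this section $B$ is any SPD operator on a Euclidean space, with spectrum in $[\lambda,\Lambda]$. We assume $\eta\kappa\le c$.

**DEFINITION 3.1.** *An $\eta$-run of $J$ steps consists of vectors and scalars such that, for $0\le j<J$, $r_j$ and $p_j$ are nonzero and*

$$\big|\hat\rho_j-\|r_j\|^2\big|\le\eta\|r_j\|^2,\qquad\|p_j-r_j-\beta_jp_{j-1}\|\le\eta(\|r_j\|+\beta_j\|p_{j-1}\|), \tag{3.1}$$

$$|\hat\pi_j-p_j^TBp_j|\le\eta\Lambda\|p_j\|^2,\qquad\|f_j\|\le\eta(\|r_j\|+\alpha_j\Lambda\|p_j\|), \tag{3.2}$$

$$\Big\|d_{j+1}-\sum_{i\le j}\alpha_ip_i\Big\|\le\eta(j+1)\sum_{i\le j}\alpha_i\|p_i\|. \tag{3.3}$$

*Here $f_j=r_{j+1}-r_j+\alpha_jBp_j$. The starting values and the quotients $\alpha_j,\beta_j$ are as in Algorithm 2.1.*

Put $y_j=p_j/\hat\rho_j$, $y_{-1}=0$, $\rho_j=\|r_j\|^2$, and $\sigma_j=y_j^TBy_j$. Write $\alpha_jp_j=(1+\nu_j)y_j/\sigma_j$. The recurrences become

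$$y_j=y_{j-1}+\frac{r_j}{\rho_j}+v_j,\qquad r_{j+1}=r_j-\frac{By_j}{\sigma_j}+\Big(f_j-\nu_j\frac{By_j}{\sigma_j}\Big), \tag{3.4}$$

where

$$\|v_j\|\le C\eta\Big(\|y_{j-1}\|+\frac1{\|r_j\|}\Big),\quad|\nu_j|\le C\eta\frac{\Lambda\|y_j\|^2}{\sigma_j},\quad\|f_j\|\le C\eta\Big(\|r_j\|+\frac{\Lambda\|y_j\|}{\sigma_j}\Big). \tag{3.5}$$

Each step therefore consists of two exact half steps,

$$y^\circ=y+r/\rho\quad(\rho=r^Tr),\qquad r^\circ=r-By/\sigma\quad(\sigma=y^TBy),$$

each followed by a perturbation. We call a pair $(r,y)$ *even* if its next half step changes $y$, and *odd* otherwise.

### 3.1. A conservation law.

For real $\zeta\notin[\lambda,\Lambda]$, let $X=(B-\zeta I)^{-1}$. Associate with a pair the numbers

$$U=r^TXr,\qquad V=y^TBXy,\qquad g=\begin{cases}r^TBXy&\text{for an even pair},\\ r^TBXy-1&\text{for an odd pair},\end{cases}$$

and

$$\Delta=\zeta UV-g-g^2.$$

Let $\gamma$ be the value of $g$ at $\zeta=0$. It measures the loss of local orthogonality. Define polynomials in $\zeta$ by

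$$\phi_0=1,\quad\psi_{-1}=0,\qquad\psi_j=\psi_{j-1}+\phi_j/\rho_j,\qquad\phi_{j+1}=\phi_j-\zeta\psi_j/\sigma_j.$$

We regard $\psi$ and $\phi$ as updated by the half steps in $y$ and $r$, respectively, and as unchanged by perturbations. When $\psi\ne0$, set

$$\xi=V\phi/\psi-1-g.$$

**LEMMA 3.2.** *Both half steps conserve $\Delta$ and $\gamma$. The half step in $r$ also conserves $\xi$. For the half step in $y$, put $h=\rho V+g$. Then*

$$h^2+h+\Delta=\rho^2VV^\circ,\qquad\rho V\frac{\psi^\circ}{\psi}=h+1+\xi,\qquad\xi^\circ=\frac{h\xi-\Delta}{h+1+\xi}, \tag{3.6}$$

*where the last two formulas assume that $V$ and the denominators are nonzero.*

*Proof.* Since $BX=I+\zeta X$, the half step in $y$ gives

$$g^\circ=g+\zeta U/\rho,\qquad V^\circ=V+(1+g+g^\circ)/\rho,$$

and the half step in $r$ gives

$$g^\circ=g-\zeta V/\sigma,\qquad U^\circ=U-(1+g+g^\circ)/\sigma.$$

In both cases $\zeta UV$ changes by $(g^\circ-g)(1+g+g^\circ)$, as does $g+g^2$. Setting $\zeta=0$ shows that $\gamma$ is conserved. In the second case, $V\phi/\psi$ and $g$ both decrease by $\zeta V/\sigma$.

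For the half step in $y$, these formulas give

$$\rho V=h-g,\qquad\rho V^\circ=h+1+g^\circ,\qquad\Delta=h(g^\circ-g)-g-gg^\circ.$$

The first two identities in (3.6) follow. The third follows by subtracting $1+g^\circ$ from

$$\frac{V^\circ\phi}{\psi^\circ}=\frac{(h+1+g^\circ)(1+g+\xi)}{h+1+\xi}.\qquad∎$$

Give step $j$ the weight $\omega_j=\eta(\sqrt\kappa+\Lambda\|y_j\|^2/\sigma_j)$, or the weight $\omega_j=0$ if $v_j$, $f_j$, and $\nu_j$ vanish. Define

$$\Omega=\eta\kappa+\sum_{j<J}\omega_j,\qquad\mathcal Z_\theta=[0,(1-\theta)\lambda]\cup[\Lambda/(1-\theta),\infty).$$

**PROPOSITION 3.3.** *Let $0<\theta\le1/2$ and $\Omega\le c\theta^2$. Then every pair in the run satisfies*

$$|\gamma|\le C\Omega\le\tfrac1{16},\qquad\lambda\|r\|_{B^{-1}}^2\|y\|^2\le128. \tag{3.7}$$

*Moreover, $\phi_J$ has no zero in $\mathcal Z_\theta$.*

*Proof.* For $\zeta\in\mathcal Z_\theta$, the operator $X$ is definite and $\|\zeta X\|,\|BX\|\le1/\theta$. The number $\Pi=(\zeta UV)^{1/2}$ is the product of a seminorm of $r$ and a norm of $y$, and $\Pi\le\|r\|\|y\|/\theta$.

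*Step 1: the invariants bound the vectors.* Suppose that a pair satisfies

$$|\gamma|\le1/16,\qquad|\Delta|\le1/16\quad\text{on }\mathcal Z_\theta. \tag{3.8}$$

For $\zeta<\lambda$, the Cauchy–Schwarz inequality gives $|g-\gamma|=|\zeta r^TXy|\le(\zeta/\lambda)^{1/2}\Pi$. For $\zeta>\Lambda$, it gives $|r^TBXy|\le(\Lambda/\zeta)^{1/2}\Pi$. In both cases,

$$|g|\le1+(1-\theta/2)\Pi.$$

Also $\Pi^2=g^2+g+\Delta\le(1+|g|)^2$. Hence

$$\Pi\le4/\theta,\qquad|g|\le5/\theta. \tag{3.9}$$

At $\zeta=\lambda/2$ this argument applies with $1/2$ in place of $\theta$. There $U\ge\|r\|_{B^{-1}}^2$ and $V\ge\|y\|^2$. This proves the second inequality in (3.7), which implies $\|r\|\|y\|\le12\sqrt\kappa$.

*Step 2: the invariants drift slowly.* Initially $\gamma=\Delta=0$. Assume (3.8) up to a perturbation in step $j$. The half step in $y$ gives

$$\|y^\circ\|^2=\|y_{j-1}\|^2+(1+2\gamma)/\rho_j,\qquad\text{so}\qquad\|v_j\|\le C\eta\|y^\circ\|. \tag{3.10}$$

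Adding $v_j$ changes $g$ and $\Pi$ by at most $\|r_j\|\|v_j\|/\theta$. Adding $f_j$ changes them by at most $\|f_j\|\|y_j\|/\theta$. Adding $-\nu_jBy_j/\sigma_j$ changes them by at most $|\nu_j|/\theta$, because both $|y_j^TB^2Xy_j|$ and $\zeta|V|$ are at most $\sigma_j/\theta$.

By (3.5) and Step 1, each of these bounds is $O(\omega_j/\theta)$. At $\zeta=0$ the factor $1/\theta$ is absent. Thus $\gamma$ changes by $O(\omega_j)$ and, by (3.9), $\Delta$ changes by $O(\omega_j/\theta^2)$. Lemma 3.2 and induction give $|\gamma|\le C\Omega$ and $|\Delta|\le C\Omega/\theta^2$. For small $c$, (3.7) and (3.8) therefore hold throughout the run.

*Step 3: lower bounds for $g$ and $h$.* For an even pair, $g^2+g=\Pi^2-\Delta\ge-1/16$. So $g$ never equals $-1/2$ on $\mathcal Z_\theta$. It is continuous in $\zeta$, equals $\gamma$ at zero, and tends to zero at infinity. Hence $g>-1/2$ on both components of $\mathcal Z_\theta$, and consequently $g\ge-1/8$.

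The same argument gives $h\ge-1/8$. Indeed, $VV^\circ\ge0$ in (3.6), $h\ge\gamma$ at zero, and $h$ tends to zero at infinity.

*Step 4: the polynomials do not vanish.* After the first half step, $\psi=1/\rho_0$ and $\xi=0$. Suppose that before a later half step in $y$ we have $\psi\ne0$ and $|\xi|\le a$, where $1/8\le a\le1/4$. By (3.6), $\psi^\circ\ne0$ and

$$|\xi^\circ|\le\frac{|h|a+1/16}{h+1-a}\le a.$$

The last inequality holds because $|h|-h\le1/4$ and $a(3/4-a)\ge1/16$. Thus no half step increases $\max(|\xi|,1/8)$ while this number is at most $1/4$.

A perturbation of $r$ changes $\xi$ only through $g$. A perturbation of $y$ also changes $V$. The relative change in $V$ is $O(\eta\sqrt{\kappa/\theta})$, by (3.10) and $\operatorname{cond}(BX)\le\kappa/\theta$. Since $V\phi/\psi=1+g+\xi=O(1/\theta)$, each perturbation changes $\xi$ by $O(\omega_j/\theta^2)$. These changes total at most $1/8$, so $|\xi|\le1/4$ throughout.

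For $J\ge1$, the last even pair therefore satisfies $V\phi_J/\psi_{J-1}=1+g+\xi\ge5/8$. ∎

### 3.2. The rate of convergence.

As in Greenbaum's analysis [6], we compare the run with exact CG for another matrix. Choose orthogonal vectors $\bar r_0,\ldots,\bar r_{J-1}\in\mathbf R^J$ with $\|\bar r_j\|^2=\rho_j$, put $\bar r_J=0$, and define

$$T=\sum_{j<J}\sigma_j(\bar r_j-\bar r_{j+1})(\bar r_j-\bar r_{j+1})^T.$$

The vectors $\bar y_j=\sum_{i\le j}\bar r_i/\rho_i$ satisfy $T\bar y_j=\sigma_j(\bar r_j-\bar r_{j+1})$. Hence exact CG for the SPD matrix $T$ and the residual $\bar r_0$ produces the same numbers $\rho_j$ and $\sigma_j$. Its squared energy error at step $j$ is $\sum_{j\le i<J}1/\sigma_i$, and the eigenvalues of $T$ are the zeros of $\phi_J$.

Under the hypothesis of Proposition 3.3, the classical Chebyshev bound now gives

$$\sum_{j\le i<J}\frac1{\sigma_i}\le4q_\theta^{2j}\sum_{i<J}\frac1{\sigma_i}. \tag{3.11}$$

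We also have $\rho_j\sigma_j\le\bar r_j^TT\bar r_j/\rho_j\le2\Lambda$. Define

$$e_j=\|r_j\|_{B^{-1}}^2,\qquad t_j=\frac1{\sigma_je_j},\qquad\ell_j=\frac{\|y_j\|}{\sigma_j},\qquad\ell=\sum_{j<J}\ell_j.$$

From $r_j^Ty_j=1+\gamma$ and (3.7), we obtain

$$t_j\le2,\qquad1\le\frac{\Lambda\|y_j\|^2}{\sigma_j}\le128\kappa t_j,\qquad\ell_j\le Ct_j\sqrt{e_j/\lambda}. \tag{3.12}$$

The middle inequality is the reason that no higher power of $\kappa$ appears in the results. It says that a step can have a large weight only if it makes correspondingly large progress.

**PROPOSITION 3.4.** *Under the hypothesis of Proposition 3.3, for $j\le J$,*

$$e_j\le2e_0\exp\Big(-\frac12\sum_{i<j}t_i\Big),\qquad e_j\le9q_\theta^{2j}e_0. \tag{3.13}$$

*Proof.* By (3.4),

$$\|r_{i+1}-f_i\|_{B^{-1}}^2=e_i-(1+\nu_i)(1+2\gamma-\nu_i)/\sigma_i.$$

By (3.5) and (3.12),

$$\|f_i\|_{B^{-1}}\le C\eta(\sqrt\kappa+\kappa t_i)\sqrt{e_i}. \tag{3.14}$$

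It follows that

$$e_{i+1}=e_i\big[1-(1+O(\Omega))t_i+O(\omega_i)\big].$$

This proves the first inequality. Summing over $i$ also gives $\sum_i1/\sigma_i\le(1+C\Omega)e_0$.

For the second inequality, cut the run after $j$ steps and continue it with exact half steps, indefinitely or until the residual vanishes. The continuation is defined by (3.10), and it does not increase $\Omega$. All the preceding bounds therefore apply to each finite part of it. Since $t_i\ge1/(128\kappa)$, its errors tend to zero. Hence $e_j=(1+2\gamma)\sum_{i\ge j}1/\sigma_i$ in the continued run. Passing to the limit in (3.11) gives $e_j\le4(1+C\Omega)q_\theta^{2j}e_0$. ∎

We can now remove the hypothesis on $\Omega$. By the Ritz values of a run we mean the eigenvalues of the Lanczos matrix formed from its $\alpha_j$ and $\beta_j$.

**THEOREM 3.5.** *Let $0<\theta\le1/2$ and $\eta\kappa L\le c\theta^2$. Consider an $\eta$-run with $\hat\rho_j>\varepsilon^2\hat\rho_0$ for $j<J$, and let $d_*=B^{-1}r_0$. Then*

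$$J\le2\sqrt\kappa L,\qquad\sum_{j<J}t_j\le CL,\qquad\Omega\le C\eta\kappa L, \tag{3.15}$$

*and the Ritz values lie in $[(1-\theta)\lambda,\Lambda/(1-\theta)]$. For $j\le J$,*

$$\sqrt{e_j}\le3q_\theta^j\|d_*\|_B,\qquad\|d_*-d_j\|_B\le\sqrt{e_j}+C\eta\kappa L\|d_*\|_B. \tag{3.16}$$

*If $j\le J$, $r_j\ne0$, and (3.1) holds at step $j$, then*

$$\max_{i\le j}\big(\|y_{i-1}\|+\|r_i\|^{-1}\big)\le C\|y_j\|. \tag{3.17}$$

*In particular $p_j\ne0$, so (3.2) forces $\hat\pi_j>0$ and the run cannot break down.*

*Proof.* We prove (3.15) by induction on $J$. Suppose that $\Omega\le C_1\eta\kappa L$ for the first $J-1$ steps. The last step adds at most $2\eta\kappa$. For small $c$, Propositions 3.3 and 3.4 therefore apply to all $J$ steps, even with $\theta/2$ in place of $\theta$.

The condition on $\hat\rho_{J-1}$ gives $e_{J-1}\ge\varepsilon^2e_0/(4\kappa)$. Since $q_\theta\le\exp(-1/\sqrt\kappa)$, the two bounds in (3.13) imply $J-1\le\sqrt\kappa L$ and $\sum_{j<J}t_j\le CL$. Then (3.12) gives $\Omega\le C_2\eta\kappa L$, with $C_2$ independent of $C_1$. Taking $C_1=C_2$ closes the induction.

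The eigenvalues of $T$ are the stationary values of

$$\frac{\sum_{j<J}\sigma_j(w_j-w_{j+1})^2}{\sum_{j<J}w_j^2/\rho_j},\qquad w_J=0.$$

The Ritz values are obtained by replacing $\rho_j$ and $\sigma_j$ with $\hat\rho_j$ and $\hat\pi_j/\hat\rho_j^2$. This changes the quotient by a factor $1+O(\eta\kappa)$, so the enclosure of $T$ with $\theta/2$ gives the stated one.

Next, (3.12) and the first bound in (3.13) give

$$\ell\le C\sqrt{e_0/\lambda}\,\sum_jt_j\exp\Big(-\frac14\sum_{i<j}t_i\Big)\le C\sqrt{e_0/\lambda}.$$

Also $\|r_j\|\le2\rho_j\|y_j\|\le4\Lambda\ell_j$, so $\|f_j\|\le C\eta\Lambda\ell_j$. Summing the residual recurrence and using (3.3), we get

$$d_*-d_j=B^{-1}r_j-B^{-1}f-w,\qquad\|f\|\le C\eta\Lambda\ell,\quad\|w\|\le C\eta J\ell. \tag{3.18}$$

Taking $B$-norms completes the proof of (3.16). Finally, (3.17) follows from (3.10), because $J\eta$ is small. ∎

## 4. Deflated-CG in floating point arithmetic.

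We return to the notation of section 2 and use the following normwise model.

- A scalar operation has relative error at most $u$.
- The errors in $v^Tw$ and $v+\alpha w$ are at most $u\|v\|\|w\|$ and $u(\|v\|+|\alpha|\|w\|)$.
- The error in a product $Zv$ is at most $u\|Z\|\|v\|$. This includes the effect of storing $Z$ in rounded form.
- The computed $z$ satisfies $\|z-M^{-1}r\|_M\le u\operatorname{cond}(M)\|r\|_{M^{-1}}$, as it does for a backward stable solve when $u\operatorname{cond}(M)$ is small.

Barring underflow and overflow, standard arithmetic satisfies the model with $u$ equal to the unit roundoff times a low-degree polynomial in $n$ [9]. From now on, vectors denote computed quantities. The symbols $\alpha_j,\beta_j$ remain exact quotients, with their rounding absorbed into the vector operations.

One projection pass has error $O(u\|r\|)$. A second pass can halve the norm only if $\|Pr\|=O(u\|r\|)$. Hence

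$$\|\operatorname{orth}(r)-Pr\|\le Cu\|r\|,\qquad\|W^T\operatorname{orth}(r)\|\le Cu\|\operatorname{orth}(r)\|. \tag{4.1}$$

In this section line 7 always reads $r_{j+1}=\operatorname{orth}(r_j-\alpha_js_j)$. We assume an *accurate start*: the exact residual $b-Ax_0$ is orthogonal to $W$, and $r_0$ equals it to relative accuracy $u$.

Scale $M$ so that $\|M^{-1}\|=1$. Then

$$\|A\|\le K\lambda,\qquad\|M\|=\operatorname{cond}(M)\le K/\kappa. \tag{4.2}$$

Let $\tilde B$ be the restriction of $M^{-1/2}BM^{-1/2}$ to its range, and let $Q$ be the orthogonal projector onto that range. Define

$$r_j'=QM^{-1/2}r_j,\qquad p_j'=QM^{1/2}p_j,\qquad d_j'=QM^{1/2}d_j.$$

Note that $\|Pp_j\|\le\min_\mu\|p_j+W\mu\|_M=\|p_j'\|$.

**LEMMA 4.1.** *Let $\bar u\ge u$ with $\bar uK\le c$, and set $\eta=C_0\bar uK/\kappa$ for a suitable absolute constant $C_0$. If*

$$\|P(p_j-z_j-\beta_jp_{j-1})\|\le\bar u(\|r_j'\|+\beta_j\|p_{j-1}'\|), \tag{4.3}$$

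*then the primed vectors satisfy (3.1). If also $ju\le1$ and, at this and all earlier steps,*

$$\|s_j-Bp_j\|\le\bar u\|A\|\|p_j'\|,\quad|\hat\pi_j-p_j^TBp_j|\le\bar u\|A\|\|p_j'\|^2,\quad u\|p_j\|\le\bar u\|p_j'\|, \tag{4.4}$$

*then they satisfy (3.2) and (3.3) for $\tilde B$.*

*Proof.* By (4.1) and the accurate start, $\|r_j-Pr_j\|\le Cu\|r_j\|$. The model then gives

$$\|M^{1/2}z_j-r_j'\|\le Cu\|M\|\|r_j'\|,\qquad\|z_j\|\le2\|r_j'\|,\qquad\|r_j\|\le2\|M\|^{1/2}\|r_j'\|. \tag{4.5}$$

Together with (4.2) and (4.3), this proves (3.1).

Next, $p_j^TBp_j=p_j'^T\tilde Bp_j'$ and $\|Bp_j\|\le\|A\|\|p_j'\|$. Since $PB=B$, (4.1) and (4.4) give

$$r_{j+1}=r_j-\alpha_jBp_j+O(u\|r_j\|+\bar u\alpha_j\|A\|\|p_j'\|).$$

Applying $QM^{-1/2}$ and using (4.2) proves (3.2). The standard bound for recursive summation, with the last inequality in (4.4), proves (3.3). ∎

Suppose that (4.3) and (4.4) hold at every step and that $\bar uKL\le c\theta^2$. The error in $r_0$ changes the solution of the reduced system by at most $u\sqrt K\|x_*-x_0\|_A$ in the $\tilde B$-norm. Since $H(x_*-x_0)=x_*-x_0$, equation (2.1) and Theorem 3.5 yield

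$$\|x_*-x_0-Hd_j\|_A\le(3q_\theta^j+C\bar uKL)\|x_*-x_0\|_A. \tag{4.6}$$

### 4.1. The factored algorithm.

Let $E=R^TR$ and $Y=AWR^{-1}$. Then $B=A-YY^T$ and $\|Y\|^2\le\|A\|$, however ill conditioned $E$ may be. This suggests iterating with $B$ and applying $H$ only at the end. That arrangement appears in the proof of [19, Theorem 4.6] and is called DEF1 in [22]. In exact arithmetic it is equivalent to Algorithm 2.1.

**ALGORITHM 4.2.** Factored Deflated-CG. Run Algorithm 2.1 with lines 4, 5, and 7 replaced by

$$p_j=z_j+\beta_jp_{j-1},\qquad s_j=Ap_j-Y(Y^Tp_j),\qquad r_{j+1}=\operatorname{orth}(r_j-\alpha_js_j).$$

The approximate solution is $x_j=x_0+Hd_j$.

**THEOREM 4.3.** *Let $0<\theta\le1/2$ and suppose that*

$$uKL\le c\theta^2.$$

*Run Algorithm 4.2 from an accurate start, with $Y$ stored to within $u\|A\|^{1/2}$. Then it does not break down, it stops after at most $2\sqrt\kappa L$ steps, and its Ritz values lie in $[(1-\theta)\lambda,\Lambda/(1-\theta)]$. With $x_j=x_0+Hd_j$ evaluated exactly,*

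$$\|x_*-x_j\|_A\le\left[3\left(\frac{\sqrt\kappa-1+\theta}{\sqrt\kappa+1-\theta}\right)^j+CuKL\right]\|x_*-x_0\|_A$$

*at every step. At termination, the first term in brackets may be replaced by $2\varepsilon\sqrt\kappa$.*

*Proof.* We prove by induction that $\|M^{1/2}p_j\|\le2\|p_j'\|$ and that (4.3) and (4.4) hold with $\bar u=Cu$.

The bound for $p_{j-1}$ and (4.5) give (4.3) at step $j$. Hence Theorem 3.5 applies to the completed steps, and (3.17) holds for $y_j=p_j'/\hat\rho_j$.

Consider the null space components $n_i=(I-Q)M^{1/2}p_i/\hat\rho_i$, with $n_{-1}=0$. By (4.5) and the model,

$$\|n_i-n_{i-1}\|\le C\eta(\|y_{i-1}\|+\|r_i'\|^{-1}),\qquad i\le j.$$

Thus $\|n_j\|\le C(j+1)\eta\|y_j\|\le\|y_j\|$, which proves the bound for $p_j$. In particular $\|p_j\|\le2\|p_j'\|$. Since $s_j=Bp_j+O(u\|A\|\|p_j\|)$, (4.4) follows.

Theorem 3.5 and (4.6) now give the conclusions. At termination, use $\sqrt{e_j}\le2\varepsilon\sqrt{\kappa e_0}$ in (3.16). ∎

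### 4.2. The original algorithm with reorthogonalization.

Two further quantities enter for Algorithm 2.1:

$$\chi=\|H\|,\qquad\kappa_W=\|A\|\|E^{-1}\|.$$

Here $\kappa_W\le\operatorname{cond}(A)$, and $\chi=1$ for an invariant deflation space. We assume that the coarse solves satisfy

$$\|W^TA(z_j-W\mu_j)\|\le u\|A\|(\|z_j\|+\|\mu_j\|). \tag{4.7}$$

This is the bound for a backward stable solve with $AW$ and $E$ formed in working precision.

**THEOREM 4.4.** *Let $k\ge1$ and $0<\theta\le1/2$, and suppose that*

$$\tau:=u\sqrt\kappa L(\chi^2KL+\kappa_W)\le c\theta^2.$$

*Run Algorithm 2.1 with reorthogonalization from an accurate start, and assume (4.7). Then the conclusions of Theorem 4.3 hold for $x_j=x_0+d_j$, with $C\tau$ in place of $CuKL$.*

*Proof.* Put $\bar J=3\sqrt\kappa L$, $\bar u=C\bar Ju\chi^2$, and $a_j=W^TAp_j$. We prove (4.3), (4.4), and

$$\|p_j\|\le2\chi\|p_j'\|,\qquad\|a_j\|\le C\bar Ju\chi\|A\|\|p_j'\| \tag{4.8}$$

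by induction.

Since $\|E^{-1}W^TA\|=\|I-H\|\le2\chi$ and $u\kappa_W$ is small, (4.7) gives $\|\mu_j\|\le C\chi\|z_j\|$. The rounding error in $p_j$ is therefore $O(u\chi(\|r_j'\|+\beta_j\|p_{j-1}'\|))$. This proves (4.3), so (3.17) holds. With (4.7), it also gives

$$\|a_j-\beta_ja_{j-1}\|/\hat\rho_j\le Cu\chi\|A\|(\|y_{j-1}\|+\|r_j'\|^{-1}).$$

These are the increments of $a_j/\hat\rho_j$. Summing them and using (3.17) proves the second bound in (4.8). The first follows from $p_j=Hp_j+WE^{-1}a_j$, because $\|Hp_j\|\le\chi\|p_j'\|$ and $\bar Ju\kappa_W$ is small.

Now

$$Ap_j=Bp_j+AWE^{-1}a_j,\qquad p_j^TAp_j=p_j^TBp_j+a_j^TE^{-1}a_j.$$

By (4.8), the additional terms are $O(\bar Ju\chi^2\|A\|\|p_j'\|)$ and $O(\bar J^2u^2\chi^2\kappa_W\|A\|\|p_j'\|^2)$. Together with the model, this proves (4.4) and completes the induction. Hence (4.6) holds.

It remains to bound $(I-H)d_j$. Using (4.8), the summation error in $d_j$, and $\ell\le C\sqrt{e_0/\lambda}$, we find

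$$\|(I-H)d_j\|_A\le C\bar Ju\chi\sqrt{\kappa_W\|A\|}\,\ell\le C\bar Ju\chi\sqrt{\kappa_WK}\,\|x_*-x_0\|_A\le C\tau\|x_*-x_0\|_A.\qquad∎$$

## 5. Systems that may be singular to working precision.

When $A$ is very ill conditioned, the setup and final correction in Theorem 4.3 need higher precision. We now show that a small backward error can be reached without it.

Bounds on attainable accuracy depend on the size of the iterates [7]. In exact arithmetic this size is controlled by the monotonicity of the Euclidean error [8]. The next lemma is a substitute for perturbed runs, in the notation of section 3.

**LEMMA 5.1.** *In Theorem 3.5, suppose also that $\eta\kappa L^2\le c$. Then $\ell\le CL\|d_*\|$.*

*Proof.* Put $N_j=\|B^{-1}r_j\|$ and $\tau=\eta\kappa L$. Let $Z$ be the largest of the numbers $N_j$ for $j\le J$ and $e_j\|y_j\|$ for $j<J$. Then $\ell_j\le t_jZ$, so $\ell\le CLZ$. It suffices to show that $Z\le CN_0$.

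For a pair $(r,y)$, define

$$S=r^TB^{-1}y,\qquad e=r^TB^{-1}r,\qquad F=(1+2\gamma)S-e\|y\|^2.$$

The half step in $y$ adds $e/\rho$ to $S$ and $(1+2\gamma)/\rho$ to $\|y\|^2$. The half step in $r$ subtracts $\|y\|^2/\sigma$ from $S$ and $(1+2\gamma)/\sigma$ from $e$. Both therefore conserve $F$, which is initially zero.

Put $\bar\omega_j=\eta(\sqrt\kappa+\kappa t_j)$, so that $\sum_j\bar\omega_j\le C\tau$. The perturbations in step $j$ change

- $y$ by $O(\eta\|y_j\|)$, by (3.10);
- $\gamma$ by $O(\bar\omega_j)$, by (3.12) and the proof of Proposition 3.3;
- $e$ by $O(\bar\omega_je_j)$, by (3.5), (3.12), and (3.14);
- $B^{-1}r$ by $O(\eta\kappa\ell_j)=O(\bar\omega_jZ)$, since $\|f_j\|\le C\eta\Lambda\ell_j$ and $|\nu_j|\le C\eta\kappa$.

Hence they change $F$ by $O(\bar\omega_jZ\|y_j\|)$. By (3.17), the pair $(r_j,y_j)$ has $|F|\le C\tau Z\|y_j\|$. This has two consequences. First,

$$e_j\|y_j\|\le2N_j+C\tau Z.$$

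Second, $S\ge-C\tau Z\|y_j\|$ both before and after the next half step. That half step changes $\|B^{-1}r\|^2$ by $-(S+S^\circ)/\sigma_j$. Including the perturbation that follows it, we obtain $N_{j+1}^2\le N_j^2+C\tau Z\ell_j$. Therefore

$$Z\le2(N_0^2+C\tau LZ^2)^{1/2}+C\tau Z.$$

Since $\tau L$ is small, $Z\le4N_0$. ∎

Let $M=I$, so that $K=\|A\|/\lambda$. We extend the model by the standard bounds of [9], enlarging the polynomial factor in $u$ if necessary. Matrix products obey the same normwise bound as matrix-vector products. A triangular solve with $R$ has residual at most $u\|R\|$ times the norm of the computed solution. Cholesky factorization succeeds on a symmetric matrix $Z\ne0$ with $\lambda_{\min}(Z)\ge u\|Z\|$, and has backward error at most $u\|Z\|$.

The shift in the next algorithm plays the same role as in shifted Cholesky QR [5]. In line 1, $C_*$ is a sufficiently large absolute constant.

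**ALGORITHM 5.2.** Factored Deflated-CG in one precision.

1. Choose $\delta$ with $C_*u\|A\|\le\delta\le2C_*u\|A\|$.
2. Compute $AW$ and the Cholesky factor $R$ of $W^T(AW)+\delta I$.
3. Solve $\hat YR=AW$ and set $Y=\hat Y+W(R^T-W^T\hat Y)$.
4. Solve $R^T\mu=W^Tb$ and set $r_0=\operatorname{orth}(b-Y\mu)$.
5. Run the loop of Algorithm 4.2 with $\varepsilon=u$, obtaining $d$.
6. Solve $R\mu'=\mu-Y^Td$ and return $x=d+W\mu'$.

**THEOREM 5.3.** *Let $M=I$, $u\le1/2$, and $uK\log^2(1/u)\le c$. If all operations of Algorithm 5.2 are performed with accuracy $u$, then it stops after $O(\sqrt K\log(1/u))$ steps, and*

$$\|b-Ax\|\le Cu\sqrt K\log^2(1/u)\,\|A\|\|x\|.$$

*No restriction is placed on $\operatorname{cond}(A)$.*

*Proof.* For large $C_*$, the factorization succeeds and

$$R^TR=E+\delta I+O(u\|A\|)\succeq E+\tfrac12\delta I.$$

Thus $\|AWR^{-1}\|\le\|A\|^{1/2}$ and $\|R^{-1}\|\le(u\|A\|)^{-1/2}$. We also have

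$$\hat YR=AW+O(u\|A\|+u\|\hat Y\|\|R\|),$$

so $\|\hat Y\|\le2\|A\|^{1/2}$. Let $Y$ denote the exact matrix $P\hat Y+WR^T$. Line 3 computes it to within $O(u\|A\|^{1/2})$. Define

$$A_1=PAP+P\hat YRW^T+WR^T\hat Y^TP+WR^TRW^T.$$

Then $W^TA_1W=R^TR$, $A_1W=YR$, and $Y^TW=R$. Hence $B_1=A_1-YY^T$ is exactly the deflated matrix of $A_1$.

Moreover, $A_1=A+\delta WW^T+O(u\|A\|)$, with a constant independent of $C_*$. For large $C_*$, this implies $A_1\succeq A-\delta P$. By the minimum formula in (2.1), the spectrum of $B_1$ on $\operatorname{range}(P)$ lies in $[\lambda-\delta,\|A\|]\subset[\lambda/2,\|A\|]$. In particular, $A_1$ is SPD.

Computed products with $A$ are products with $A_1$ of accuracy $Cu$. The proof of Theorem 4.3 therefore shows that line 5 produces an $\eta$-run for $B_1$. Its parameters satisfy

$$\eta\Lambda\le Cu\|A\|,\qquad\kappa\le2K,\qquad\eta\kappa\le CuK,\qquad L\le C\log(1/u).$$

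This gives the number of steps. Let $d_*\perp W$ solve $B_1d_*=Pr_0$. Lemma 5.1, (3.18), and the stopping test give

$$\|Pr_0-B_1d\|\le Cu\sqrt KL^2\|A\|\|d_*\|,\qquad\|Pd-d_*\|\le\tfrac12\|d_*\|,\qquad\|d\|\le CL\|d_*\|.$$

These bounds are trivial if $r_0=0$.

Let $x=d+W\mu'$ be exact for the moment. Since $Px=Pd$, we have $\|d_*\|\le2\|x\|$, and hence $\|d\|+\|\mu'\|\le CL\|x\|$. Line 6 gives

$$\|Y^Tx-\mu\|\le Cu(L\|A\|^{1/2}\|x\|+\|\mu\|),$$

so $\|\mu\|\le C\|A\|^{1/2}\|x\|$. Line 4, (4.1), and $W^TY=R^T$ give

$$\|b-Y\mu-Pr_0\|\le Cu(\|b\|+\|A\|\|x\|).$$

We have now bounded all three terms in

$$b-A_1x=(b-Y\mu-Pr_0)+Y(\mu-Y^Tx)+(Pr_0-B_1d).$$

The term $Cu\|b\|$ is absorbed by using $\|b\|\le\|b-A_1x\|+2\|A\|\|x\|$. Replacing $A_1$ by $A$ and rounding $x$ add $O(uL\|A\|\|x\|)$. ∎

## 6. Practical considerations.

Algorithm 4.2 stores $W$ and $Y$ in place of $W$ and $AW$. Its work per step is that of Algorithm 2.1 with reorthogonalization, less the coarse solve. The matrix $Y$ is computed once for all right-hand sides that use the same $W$. Since $x_0+Hd_j$ again has a residual orthogonal to $W$, Theorem 4.3 can be applied repeatedly within iterative refinement, with the CG loop always in low precision.

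For $M=I$, the dependence on $K$ cannot be improved within the model.

**PROPOSITION 6.1.** *Let $M=I$ and $x_0=0$, and let $b$ be a unit eigenvector of $B$ for $\lambda$. Consider a deterministic method that is given $b$, $W$, and $AW$ exactly, and otherwise accesses the matrix only through products of accuracy $u$. For one of the matrices $A$ and $A+u\|A\|bb^T$, and some admissible errors, its relative error in the energy norm is at least $uK/(2+uK)$.*

*Proof.* Put $A_t=A+tbb^T$, for $t\in\{0,u\|A\|\}$. Since $b\perp W$, we have $A_tW=AW$. Exact products with $A$ are admissible answers for both matrices, so the method returns the same $x$ for both.

The deflated matrix of $A_t$ is $B+tbb^T$. Its solution $x_t=A_t^{-1}b$ satisfies $b^Tx_t=\|x_t\|_{A_t}^2=1/(\lambda+t)$. By (2.1), the relative error is at least $|(\lambda+t)b^Tx-1|$. The larger of these two numbers is at least $u\|A\|/(2\lambda+u\|A\|)$. ∎

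For Algorithm 2.1, a condition on $K$ alone is not sufficient in the model. Take $M=I$ and

$$A=\begin{pmatrix}u&\sqrt u\\ \sqrt u&2\end{pmatrix},\qquad W=\begin{pmatrix}1\\0\end{pmatrix},\qquad r_0=\begin{pmatrix}0\\1\end{pmatrix}.$$

Then $\kappa=1$ and $K\le3$, but $p_0=(-u^{-1/2},1)^T$ and $p_0^TAp_0=1$. The admissible error $-p_0/\|p_0\|^2$ in $Ap_0$ makes $\hat\pi_0$ vanish. Thus two algorithms that agree in exact arithmetic have different precision requirements.

Both statements concern worst-case errors in the normwise model, rather than a particular rounding rule. We have not optimized the constants. We do not claim that the logarithms, the factor $\operatorname{cond}(M)$, or the condition in Theorem 4.4 are sharp.

## 7. Conclusion.

Without reorthogonalization, a single loss of orthogonality turns the convergence of Deflated-CG into divergence at the same rate. With reorthogonalization and enough precision, the exact arithmetic rate survives rounding. For the unpreconditioned factored algorithm with an accurate setup and final correction, the precision needed is set by $\|A\|/\lambda$, up to a logarithm, however small the deflated eigenvalues are. The results concern the Chebyshev rate for a fixed deflation space. They do not cover superlinear convergence or the rounding errors made in updating that space between right-hand sides.

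## REFERENCES

[1] J. A. M. Bollen, *Numerical stability of descent methods for solving linear equations*, Numer. Math., 43 (1984), pp. 361–377.

[2] J. Cullum and A. Greenbaum, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 223–247.

[3] Z. Dostál, *Conjugate gradient method with preconditioning by projector*, Int. J. Comput. Math., 23 (1988), pp. 315–323.

[4] V. Druskin, A. Greenbaum, and L. Knizhnerman, *Using nonorthogonal Lanczos vectors in the computation of matrix functions*, SIAM J. Sci. Comput., 19 (1998), pp. 38–54.

[5] T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa, *Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices*, SIAM J. Sci. Comput., 42 (2020), pp. A477–A503.

[6] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

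[7] A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[9] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[10] E. F. Kaasschieter, *Preconditioned conjugate gradients for solving singular systems*, J. Comput. Appl. Math., 24 (1988), pp. 265–275.

[11] K. Kahl and H. Rittich, *The deflated conjugate gradient method: Convergence, perturbation and accuracy*, Linear Algebra Appl., 515 (2017), pp. 111–129.

[12] A. V. Knyazev, *Repeated Lanczos eigenvectors as reflections in Plato's cave*, arXiv:2612.00429, 2026.

[13] J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.

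[14] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018, pp. 1605–1624.

[15] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987), pp. 355–365.

[16] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[17] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, NJ, 1980.

[18] O. Ragnisco, *A discrete Neumann system*, Phys. Lett. A, 167 (1992), pp. 165–171.

[19] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h, *A deflated version of the conjugate gradient algorithm*, SIAM J. Sci. Comput., 21 (2000), pp. 1909–1926.

[20] M. Sinha, *Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066, 2026.

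[21] Z. Strakoš and P. Tichý, *On error estimation in the conjugate gradient method and why it works in finite precision computations*, Electron. Trans. Numer. Anal., 13 (2002), pp. 56–80.

[22] J. M. Tang, R. Nabben, C. Vuik, and Y. A. Erlangga, *Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods*, J. Sci. Comput., 39 (2009), pp. 340–370.
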